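# The Lai–Robbins bound for non-stochastic bandits with a leading arm

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the non-stochastic bandit problem, an infinite table of rewards in $[0,1]$ for $K$ arms is fixed before play, and the gambler sees only the entries he chooses. Call an arm a *leader* if its cumulative reward exceeds that of every other arm by a margin that grows linearly with time.

We give one algorithm whose expected regret is $O(\ln T)$ on every fixed table with a leader. The asymptotic constant is given by the Lai–Robbins formula, evaluated for each arm at the least favorable limit point of the table's empirical distributions. These distributions need not converge.

A second algorithm has expected regret $O(\sqrt{KT})$ on all tables and $O(\ln T)$ on each table with a leader. When there is a leader and the empirical distributions converge, it too attains the Lai–Robbins constant.

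We prove a matching lower bound for almost every independently sampled table with a unique best mean. It applies to all players with subpolynomial regret on each table that has a leader and convergent empirical distributions. In all these bounds, the expectation is over the gambler's coins alone.

**Keywords:** adversarial bandit problem, individual sequences, logarithmic regret

## 1 Introduction

A gambler who repeatedly chooses one of $K$ slot machines has two classical guarantees available. If each arm pays independently from a fixed distribution, his regret after $T$ pulls can be made logarithmic in $T$. The best constant was found by Lai and Robbins [10] and, for general families of distributions, by Burnetas and Katehakis [5]. If the rewards are arbitrary, the algorithm Exp3 of Auer, Cesa-Bianchi, Freund and Schapire [2] has regret of order $\sqrt T$.

The authors of [2] attribute this difference to the order of the quantifiers. In the first guarantee the instance stays fixed while $T$ grows, and in the second it may depend on $T$. They prove one half of this explanation: independent rewards already force regret $\Omega(\sqrt{KT})$ when their distributions depend on $T$. The other half asks what happens when the instance stays fixed and the statistical model is removed.

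We answer this question for every table of rewards in $[0,1]$ in which one arm eventually leads the others by a linear margin. This is the counterpart of having a unique best mean, and it concerns cumulative rewards only. The leader may be the worst arm in most rounds, and on intervals whose length is proportional to the elapsed time.

Our first result is that one algorithm satisfies the Lai–Robbins bound on every such table (Theorem 3.1). For example, suppose the rewards are bits with limiting frequencies $\mu_1>\mu_2,\dots,\mu_K$. Then the expected regret is at most
$$\Big(\sum_{i\ne1}\frac{\mu_1-\mu_i}{\mathrm{kl}(\mu_i,\mu_1)}+o(1)\Big)\ln T,$$
where $\mathrm{kl}$ is the binary relative entropy, however the bits are arranged. If the frequencies do not converge, each term is replaced by its largest value at a limit point.

Our second algorithm also has regret $O(\sqrt{KT})$ for every table and every horizon (Theorem 4.1). It keeps logarithmic regret on every table with a leader. It keeps the exact constant if, in addition, the empirical distributions converge.

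The classical lower bound does not show that this constant is optimal here. It assumes good performance on average over random tables, and this does not follow from an asymptotic guarantee for each table separately. Theorem 5.1 supplies the required lower bound. Theorem 6.1 shows that a player with our logarithmic guarantees cannot also have sublinear regret with probability 1 on all tables.

The closest earlier result is due to Seldin and Slivkins [14]. Their "adversarial regime with a gap" is essentially our condition of a linear lead, and their bound is cubic in $\ln T$. With full information, bounded regret is possible in this regime [11]. Algorithms suited to both stochastic and adversarial rewards were introduced by Bubeck and Slivkins [4]. The logarithmic bounds of Wei and Luo [15] and Zimmert and Seldin [17] go beyond identically distributed rewards. However, they require a gap in each round's expected rewards, or a related self-bounding condition, which a linear lead does not provide. Those papers give finite-time bounds. Our logarithmic bounds are asymptotic, and our algorithms are not designed to be practical.

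We use several existing ideas. The dual formula for the relevant divergence is due to Honda and Takemura [8], as is sampling an arm with probability inversely proportional to the exponentiated evidence against it [9]. Averaging over betting fractions goes back to Cover [6] and was used for bandits in [1]. Gains over a fixed arm or a base learner are used to pay for exploration or restarts by Auer and Chiang [3], Qian and Wei [13], and Zhang [16]. Our randomly started tests are relatives of Page's cumulative-sum test [12].

## 2 Notation and terminology

An *assignment* $x$ is a fixed array $x_i(t)\in[0,1]$, with $1\le i\le K$, $K\ge2$ and $t\ge1$. In round $t$ a randomized player $A$ chooses an arm $i_t$ and observes $x_{i_t}(t)$. The player knows $K$ but not the horizon. Put
$$G_i(T)=\sum_{t\le T}x_i(t),\qquad G_A(T)=\sum_{t\le T}x_{i_t}(t),\qquad R(T)=\max_iG_i(T)-\mathbf E[G_A(T)].$$
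Thus $R(T)$ is the expected *weak regret*.

An assignment *has a leader* if some arm, which we call arm 1 in the analysis, satisfies
$$\Delta_i\stackrel{\rm def}{=}\liminf_{T\to\infty}\frac{G_1(T)-G_i(T)}{T}>0\qquad\text{for all }i\neq1.$$
Let $\nu_i^T$ be the empirical distribution of $x_i(1),\dots,x_i(T)$. The assignment is *regular* if every $\nu_i^T$ converges weakly.

For a distribution $\nu$ on $[0,1]$ with mean $\bar\nu<\mu\le1$, let $D(\nu,\mu)$ be the infimum of $\mathrm{KL}(\nu\|\nu')$ over distributions $\nu'$ on $[0,1]$ with mean greater than $\mu$. The duality theorem of [8] gives
$$D(\nu,\mu)=\sup\Big\{\int\ln\big(1+\lambda(\mu-x)\big)\,d\nu(x):\ \lambda>0,\ \lambda(1-\mu)<1\Big\}.\tag{1}$$
For $\mu=1$ both sides are infinite. Define $\rho(\nu,\mu)=(\mu-\bar\nu)/D(\nu,\mu)$. For an assignment with a leader, define
$$\rho_i=\sup\big\{\rho(\nu,\mu):\ (\nu,\mu)\text{ is a limit point of }(\nu_i^T,\,G_1(T)/T)\big\}.$$
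Pinsker's inequality gives $\rho_i\le1/(2\Delta_i)$. For a regular assignment, $\sum_{i\ne1}\rho_i$ is the Lai–Robbins constant of the limiting distributions.

We use Freedman's inequality [7]. If a martingale $M_n$ starts at 0, has increments bounded in absolute value by $a$, and has total conditional variance at most $v$, then
$$\mathbf P\{\max_n|M_n|\ge y\}\le2\exp\big(-y^2/(2v+2ay/3)\big).$$
The letters $C$ and $c$ denote positive constants that may change from line to line.

## 3 Logarithmic upper bounds on the weak regret

Our first algorithm, **Ledger**, works in rapidly growing epochs. Each epoch is much longer than the whole past, so a leader wins every late epoch. On a logarithmic scale each epoch is still short, so evidence can be collected in small installments.

Epoch $k$ consists of the rounds in $(t_{k-1},t_k]$, where $t_0=0$ and $t_k=2^{k^2}$. Its length is $n_k$. To *sample arm $i$ with intensity $N$* is to give it each round of the epoch independently with probability $N/n_k$. Different arms receive disjoint rounds, and all remaining rounds go to an *incumbent* arm $\ell$.

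> **Algorithm Ledger**
>
> **Initialization:** Let $d_k=(2k+5)\ln2$. Choose $k_1$ so that $Kk^3\le n_k$ for all $k\ge k_1$. Play an arbitrary incumbent before epoch $k_1$. Epoch $k_1$ is an audit.
>
> **If epoch $k$ is an audit:** Sample every arm with intensity $k^3$. The arm with the largest sum of sampled rewards becomes the incumbent. Set all balances to 0. The next epoch is ordinary.
>
> **If epoch $k$ is ordinary:**
> 1. Sample with intensity $k^{3/2}$ each arm $i\neq\ell$ whose balance is below $d_k$.
> 2. Let $\hat\mu$ be the reward collected from $\ell$, divided by $n_k$.
> 3. For each $i\ne\ell$, add $e_i(k)-d_k$ to its balance, where
> $$e_i(k)=\min\Big\{k^{7/4},\ \ln\int_0^1\prod_{t}\Big(1-\beta+\beta\,\frac{1-x_i(t)}{1-\hat\mu}\Big)d\beta\Big\}$$
> and the product is over the rounds of this epoch given to $i$.
> 4. The next epoch is an audit if some balance is negative, and ordinary otherwise.

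*Figure 1: Algorithm Ledger. If the product is nonempty, then $\hat\mu<1$.*

**Theorem 3.1** *On every assignment with a leader,* **Ledger** *satisfies*
$$\limsup_{T\to\infty}\frac{R(T)}{\ln T}\le\sum_{i\ne1}\rho_i\le\sum_{i\ne1}\frac1{2\Delta_i}.$$

The proof uses two lemmas. In this section constants may depend on the assignment. Let $\Delta_i(k)$ be the average of $x_1(t)-x_i(t)$ over epoch $k$. Since $t_{k-1}/t_k\to0$, we have $\Delta_i(k)\ge\Delta_i/2$ for all large $k$.

**Lemma 3.2** $\sum_kt_k\,\mathbf P\{\text{the incumbent during epoch }k\text{ is not arm }1\}<\infty$.

**Proof.** By Freedman's inequality, an audit in epoch $j$ selects a wrong arm with conditional probability at most $Ce^{-cj^3}$.

Consider a late ordinary epoch $k$ with incumbent $\ell\ne1$. Let $m$ be the average reward of $\ell$ over the whole epoch. Then $\hat\mu\le m$, and $m$ is smaller than the average of arm 1. Replacing $\hat\mu$ by $m$ can only increase the product that defines $e_1(k)$. If arm 1 is sampled with probability $q$ per round, the resulting product has expectation
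$$\prod_{t\in(t_{k-1},t_k]}\Big(1+q\beta\frac{m-x_1(t)}{1-m}\Big)\le\exp\Big(\frac{q\beta}{1-m}\sum_t(m-x_1(t))\Big)\le1 .$$
Hence $\exp(e_1(k))$ has conditional expectation at most 1. In the finitely many early epochs it is bounded.

Suppose the incumbent in epoch $k>k_1$ is wrong, and let $j<k$ be the last preceding audit. Epochs $j+1,\dots,k-2$ all ended with nonnegative balances. Therefore
$$\sum_{j<h\le k-2}e_1(h)\ge\sum_{j<h\le k-2}d_h\ge\big(k^2+2k-8-j(j+6)\big)\ln2 .$$
By Markov's inequality, the sum in the lemma is at most
$$C+C\sum_k2^{-2k}\sum_je^{-cj^3}2^{j(j+6)}<\infty.\qquad\square$$

**Lemma 3.3** *Fix $\delta>0$ and $i\ne1$. For all large $k$, if epoch $k$ is ordinary, has incumbent 1 and samples arm $i$, then with conditional probability at least $1-k^{-5}$,*
$$e_i(k)\ge k^{3/2}\Delta_i(k)/(\rho_i+\delta).\tag{2}$$

**Proof.** Suppose this fails for infinitely many $k$. Pass to a subsequence along which the epoch's empirical distribution for arm $i$ converges to $\nu$, and its average for arm 1 converges to $\mu$. The pair $(\nu,\mu)$ is one of the limit points defining $\rho_i$. So $w=(\mu-\bar\nu)/(\rho_i+\delta)$ is smaller than $D(\nu,\mu)$.

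By (1) and continuity, there are $m<\mu$, $0<\beta_1<\beta_2<1$ and $\eta>0$ such that
$$\int\ln\Big(1-\beta+\beta\frac{1-x}{1-m}\Big)d\nu(x)>w+2\eta\qquad\text{for }\beta=\beta_1,\beta_2.$$
Both integrands are bounded and continuous. By Freedman's inequality, except with probability $Ce^{-ck^{3/2}}$, we have $\hat\mu\ge m$ and the sum of each integrand over the samples exceeds $(w+\eta)k^{3/2}$.

The logarithm of the product is concave in $\beta$, so the same lower bound holds throughout $[\beta_1,\beta_2]$. Thus
$$e_i(k)\ge\min\{k^{7/4},\,(w+\eta)k^{3/2}+\ln(\beta_2-\beta_1)\}.$$
This implies (2) for large $k$ in the subsequence, a contradiction. □

**Proof of Theorem 3.1.** For large $T$ the best arm is arm 1. By Lemma 3.2, the epochs with a wrong incumbent contribute $O(1)$ to the regret.

The right side of (2) eventually exceeds $d_k$. A late audit must therefore follow a wrong incumbent or a failure of (2). Hence
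$$\sum_kk^3\,\mathbf P\{\text{epoch }k\text{ is an audit}\}<\infty,\tag{3}$$
and audits also contribute $O(1)$.

Let $T$ lie in epoch $k$. Ordinary sampling in that epoch costs $O(k^{3/2})$. In an earlier ordinary epoch $h$ with incumbent 1, sampling arm $i$ has conditional expected cost $h^{3/2}\Delta_i(h)$. By Lemma 3.3, these costs total at most
$$(\rho_i+\delta)\,\mathbf E\sum_{h<k}e_i(h)^++O(1).$$

It remains to bound this evidence. An arm is sampled in ordinary epoch $h$ only when its balance is below $d_h$, so its balance after that epoch is at most $h^{7/4}$. Also, a negative $e_i(h)$ causes an audit. Thus, on a maximal stretch of ordinary epochs ending with epoch $j$, the sum of $e_i(h)^+$ is at most the sum of $d_h$ plus $2j^{7/4}$. By (3),
$$\mathbf E\sum_{h<k}e_i(h)^+\le k(k+6)\ln2+2k^{7/4}+O(1)=(1+o(1))\ln T .$$
Sum over $i$ and let $\delta\to0$. □

## 4 Logarithmic and worst-case bounds that hold together

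Ledger has no worst-case guarantee, because an arm can overtake the incumbent unnoticed. This section gives an algorithm, **Reserve**, that is protected against this.

**Theorem 4.1** *There is an absolute constant $C$ such that* **Reserve** *has the following properties.*

1. *On every assignment, $R(T)\le C\sqrt{KT}$ for all $T$.*
2. *On every assignment with a leader, $\limsup_T R(T)/\ln T\le CK\sum_{i\neq1}\Delta_i^{-6}$.*
3. *On every regular assignment with a leader, $\limsup_T R(T)/\ln T\le\sum_{i\ne1}\rho_i$.*

By the ergodic theorem, part 3 applies to almost every realization of any stationary ergodic reward process with a unique best mean. No mixing condition is needed.

Reserve keeps, for each rival of the incumbent, an estimate of how much it can afford to lose to that rival. We call this estimate a *level*. The larger the level, the less often the rival is sampled.

Two procedures raise the level. **Double** is expensive but works on any assignment. **Bet**, when correctly tuned, raises it at the Lai–Robbins cost on regular assignments. A copy of Exp3 learns how to combine them, which lets us do without any rate of convergence for the empirical distributions.

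### 4.1 The algorithm

We use Tsallis-INF, whose expected weak regret on any fixed assignment is at most $4\sqrt{Kn}+1$ for every horizon $n$ [17]. In this section, epoch $r\ge0$ consists of the rounds in $(2^{r-1},2^r]$. Let $t_*=K^{C_0}$, where $C_0$ is a sufficiently large absolute constant.

> **Algorithm Reserve.** Alternate the following two phases.
>
> **Open phase.** Set an estimate for each arm to 0. In each epoch $r$, or what remains of it, start a fresh copy of Tsallis-INF. In each round:
> - with probability $2^{-r/2}$, play a uniformly random arm $i$ and add $K2^{r/2}x_i(t)$ to its estimate;
> - otherwise give the round to Tsallis-INF.
>
> End the phase at the first $t_0=2^r\ge t_*$ at which the estimate of some arm $\ell$ exceeds all others by $3t_0^{0.99}$.
>
> **Committed phase.** Start a *monitor* at level $t_0^{0.99}$ for each $i\ne\ell$. In each round draw an independent ticket. It is *common* with probability $1/2$, belongs to each $i\neq\ell$ with probability $1/(2K)$, and is otherwise blank. Play $\ell$, unless the ticket belongs to $i$ and monitor $i$ asks for its arm. End the phase when a monitor raises an *alarm*.

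*Figure 2: Algorithm Reserve.*

Fix a monitor $i$ and put $y_t=x_\ell(t)-x_i(t)$. Put $\hat x_t=2x_\ell(t)$ on a common ticket and $\hat x_t=0$ otherwise.

The monitor makes a sequence of *calls*. Each call receives a level and returns the level for the next call. A call that raises an alarm is deemed to return 0. So is a call cut short by another monitor or by the horizon. A call is *solvent* if, conditionally on the past,
$$\mathbf E\Big[\sum_{t\text{ in the call}}y_t\Big]\ge\mathbf E[\text{returned level}]-\text{received level}.$$

The *regret of a call* is the sum of $y_t$ over the rounds in which it plays $i$. Each call also has an observable nonnegative *price*, which cannot increase if the call is cut short. Monitors affect one another only through alarms, so we may always compare a call with its uninterrupted continuation.

On its own ticket a monitor may *probe*. It tosses a fair coin, and either plays $\ell$ and records $z=x_\ell(t)$, or plays $i$ and records $z=-x_i(t)$. Both $\mathbf E z$ and the expected regret of a probe equal $y_t/2$.

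> **Double$(b)$.** Set $\hat Y=0$. In the $n$-th round of the call, let $\alpha_n=1+n/b$ and $q_n=64\alpha_n^2/b$.
> 1. With probability $16K/b$, open a *test* with gain 0, unless one is already open.
> 2. On ticket $i$, mark the round with probability $2Kq_n$, and probe if the round is marked or a test is open.
> 3. If the round is marked, add $2z/q_n$ to $\hat Y$. If a test is open and a probe was made, subtract $z$ from its gain. Close the test if its gain is negative.
> 4. Raise an alarm if the gain is at least $b^{3/5}$ or $n\ge b^{1.1}$. Otherwise, if $n\ge b$ and $\hat Y\ge2b$, return $2b$.
>
> The price is $50K\alpha_n^6$, where $n$ is the last round of the call.
>
> **Bet$(b;h,a,\lambda,g)$.** Set $u=v=b$ and $\Gamma=0$. Repeat:
> 1. If $u\ge2^{h^2-h}b$, *succeed* and return $2^{h^2-h}b$.
> 2. If $u-1-\lambda v(1-a)<2^{-h}b$, or $\Gamma\ge gh^2$, or at least $2^{h^2}b$ rounds have elapsed, *fail* and return $2^{-h}b$.
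> 3. Using ticket $i$, play arm $i$ with overall probability $p=1/(\lambda v)$. Let $I$ be the indicator that it is played.
> 4. Add $\hat x_t-a+I(a-x_i(t))/p$ to $u$, and add $p\hat x_t-Ix_i(t)$ to $\Gamma$. If $I=1$, set $v=u$.
>
> The price is $gh^2+1$.

*Figure 3: The two procedures used by a monitor.*

An *attempt* from level $b$ with parameter $\theta=(h,a,\lambda,g)$ calls Bet once, and then calls Double until the level reaches the *target* $2^{h^2}b$. It needs $h$ doublings if Bet succeeds and $h^2+h$ if Bet fails. For $h=1$, Bet succeeds immediately.

Let $\Theta_m$ be the set of parameters with
$$h\in\{1,2,4,\dots,2^m\},\qquad a\in\{0,\tfrac1m,\dots,1\},\qquad\lambda,g\in\{\tfrac1m,\tfrac2m,\dots,m\}.$$
Put $H_m=2^{64\cdot4^m}$. Let $m(t)$ be the largest $m\ge1$ with $H_m^6\le\ln t$, or 1 if there is none.

A monitor works in *stages*. A stage beginning at time $t$ sets $m=m(t)$, draws $\theta\in\Theta_m$, and makes $4^m/h^2$ attempts with $\theta$. A completed stage thus multiplies the level by $2^{4^m}$.

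The parameter $\theta$ is drawn by Exp3 [2], run on the action set $\Theta_m$ with $\gamma=1/H_m$. Its reward for the stage is $1-\min\{1,\text{total price}/H_m\}$. There is one copy of Exp3 for each triple $(\ell,i,m)$, and it is kept from one phase to the next.

### 4.2 The worst-case bound

All constants in this subsection are absolute.

**Lemma 4.2** *A call running at time $t$ received a level of at least $t^{0.9}$. An attempt completed at time $t$ has target at most $2t$.*

**Proof.** By the time limits in Figure 3, an attempt with target $B$ lasts at most
$$B+1+\log_2B+\sum_{j\ge1}(B/2^j)^{1.1}\le B^{1.1}$$
rounds. Targets at least double, and $t_0\le(t_0^{0.99})^{1.1}$. Hence $t\le2B^{1.1}$ throughout the attempt. Each level in it is at least
$$2^{-h^2-h}B\ge B/\max\{16,\ln t\}^2\ge t^{0.9},$$
because $t\ge t_*$. For the second claim, the last doubling of the attempt lasts at least $B/2$ rounds. □

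In particular, $p$ and $q_n$ in Figure 3 are at most $t^{-2/3}\le1/(2K)$, so the procedures are well defined.

**Lemma 4.3** *Conditionally on the past, every call of Double$(b)$ has the following properties.*

*(a) It is solvent.*

*(b) Its expected regret is at most $\mathbf E[\text{price}-b^{3/5}\mathbf 1\{\text{it raises an alarm}\}]$. It is also at most $b^{-3/4}$ times its expected duration.*

*(c) All partial sums $Y_n$ of $y_t$ during the call are at most $bW$, for some $W\ge0$ with $\mathbf EW^{12}\le C$.*

**Proof.** The difference $\hat Y_n-Y_n$ is a martingale with increments $O(b)$ and total conditional variance at most $\sum_n4/q_n\le b^2/16$. Let $M$ be its largest absolute value. Doob's inequality gives $\mathbf EM\le b/2$. Freedman's inequality shows that $M/b$ has an exponential tail. Before the last round of the call, either $n<b$ or $\hat Y_n<2b$. So (c) holds with $W=3+M/b$.

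For (a) we bound how far $Y_n$ can fall. Draw the tickets and probe coins in advance. Let $z_n$ be the value that a probe would record on ticket $i$, and 0 on other tickets. Put $S_n=-(z_1+\dots+z_n)$ and condition on this path. The coins that open tests remain independent.

Let $d\ge1$ be an integer, and suppose that $S$ first reaches $d+b^{3/5}$ at round $n^*$. For $j=0,\dots,d-1$, let $v_j$ be the last index before $n^*$ with $S_{v_j}\le j$. These indices are distinct, because the steps of $S$ are at most 1. After $v_j$ the path stays above $S_{v_j}$ until $n^*$. If the opening coin succeeds in round $v_j+1$, the test then open cannot close, and its gain reaches $b^{3/5}$ by round $n^*$.

So the call continues past $n^*$ with probability at most $(1-16K/b)^d$. Summing over $d$, the maximum of $S$ during the call has expectation at most $b^{3/5}+1+b/(16K)$.

The process $Y_n+4KS_n$ is a martingale with variance at most $8Kn$. Doob's inequality and the time limit now give
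$$\mathbf E\max_{n\ge0}(-Y_n)\le4K(b^{3/5}+1)+b/4+8\sqrt K\,b^{0.55}\le b/2.$$
If the call returns $2b$, its final $Y_n$ is at least $2b-M$. Otherwise it is at least $-\max_n(-Y_n)$. Taking expectations proves (a).

For (b), the rounds without an open test cost at most $q_n$ each. The expected regret in the other rounds is minus the expected total gain of the tests. Every test has gain at least $-1$, and a test that raises an alarm has gain at least $b^{3/5}$. So the expected regret is at most
$$\mathbf E\Big[\sum_n(q_n+16K/b)-b^{3/5}\mathbf 1\{\text{a test raises an alarm}\}\Big].$$
Each term of the sum is at most $b^{-3/4}$. The whole sum is at most $48K\alpha^3$, where $\alpha$ is the final value of $\alpha_n$. If the time limit raises the alarm, then $\alpha^6\ge b^{3/5}$. This proves (b). □

**Lemma 4.4** *Every call of Bet is solvent. Its expected regret is at most its price, and is at most $t^{-2/3}$ in round $t$.*

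**Proof.** The increments of $u$ have conditional mean $y_t$, and step 2 keeps $u\ge2^{-h}b$. The returned level never exceeds $u$, so optional stopping gives solvency. The increments of $\Gamma$ have conditional mean $py_t$, which is the expected regret of the round. Finally, $\Gamma\le gh^2+1$ and $p\le t^{-2/3}$. □

Fix a horizon $T$. A *run* is the part of an open phase lying in one epoch, so each epoch contains at most one run. For a committed phase, let $\tau$ be its last round, truncated at $T$, and let
$$V=\sum_{t_0<t\le\tau}\big(x_\ell(t)-x_{i_t}(t)\big).$$
By Lemmas 4.2–4.4 and the inequality $Kt^{-2/3}\le t^{-1/2}$, conditionally on the start of the phase,
$$\mathbf EV\le\mathbf E\sum_{t_0<t\le\tau}t^{-1/2}.\tag{4}$$

**Lemma 4.5** *For every arm $j$,*
$$G_j(T)-\mathbf EG_A(T)\le C+C\,\mathbf E\sum_{\text{runs}}\sqrt{K2^r}+\mathbf E\sum_{\text{committed phases}}\big(V-t_0^{0.99}\,\mathbf 1\{\ell\ne j\}\big).$$

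**Proof.** Condition on the start of an open phase, and let $t\ge t_*$. Up to time $t$, the error of each estimate is a martingale with increments at most $2K\sqrt t$ and total conditional variance at most $2Kt^{3/2}$. Freedman's inequality gives
$$\mathbf P\{\text{some estimate errs by more than }t^{0.9}\text{ by time }t\}\le t^{-3}.\tag{5}$$

Once a run starts, its set of rounds is fixed. Its expected regret against the best arm *of that run* is at most $C\sqrt{K2^r}$. The sum of these best returns over an open phase is at least the return of any single arm.

Suppose the phase commits to $\ell\neq j$ with all errors at most $t_0^{0.9}$. Then this sum exceeds the return of $j$ by at least $2t_0^{0.99}$. At most $r+1$ open phases have been entered by the end of epoch $r$. By (5), commitments with larger errors therefore change the bound by at most $2\sum_r(r+1)2^{-2r}$.

In the committed phase that follows, sum the solvency inequalities of monitor $j$. They telescope, and show that $j$ gains at most $t_0^{0.99}$ on $\ell$ in expectation. Adding the contributions of all phases proves the lemma. □

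Lemma 4.5 and (4) prove part 1 of Theorem 4.1.

### 4.3 The logarithmic bounds

Now suppose that arm 1 is a leader. Unless called absolute, constants may depend on $K$ and the assignment.

Fix $i\ne1$ and consider monitor $i$ in the phases with $\ell=1$. Write $\Delta=\Delta_i$. Put $L(t)=G_1(t)-G_i(t)+C$, with $C$ chosen so that
$$t\le2L(t)/\Delta\qquad\text{for all }t\ge0.\tag{6}$$
An attempt or stage that starts at time $s$ and level $b$ has *lag* $\Lambda=L(s)/b$.

Consider an attempt or stage whose final target is $B$. Use Lemma 4.3(c) for its doublings and the time limit for its calls of Bet. Summing geometric series with Minkowski's inequality shows that, throughout it,
$$L(t)\le b\Lambda+BW,\qquad\mathbf EW^{12}\le C,\tag{7}$$
with an absolute $C$, whatever the parameter $\theta$. The lag of the next attempt or stage is thus at most $\Lambda/2+W$. By convexity,
$$\Lambda_{\rm next}^{k}\le\tfrac12\Lambda^{k}+2^{k-1}W^{k}\qquad(k=6,12).\tag{8}$$

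The next lemma is where the Lai–Robbins constant appears.

**Lemma 4.6** *Suppose the assignment is regular, and let $\delta>0$. There are parameters $\theta_m\in\Theta_m$, with a common value of $h$, such that for all large $m$ and $b$, an attempt with $\theta_m$ from level $b$ and any lag $\Lambda$ has expected price at most*
$$h^2(\rho_i\ln2+\delta)+\delta(1+\Lambda)^6 .$$

**Proof.** Let $\nu$ be the limiting distribution of arm $i$, and $\mu$ the limiting mean of arm 1. By (1), we can choose $\lambda>0$ with $\lambda(1-\mu)<1$, and $g$, so that
$$\phi\stackrel{\rm def}{=}\int\ln(1+\lambda(\mu-x))\,d\nu>0,\qquad\frac{\Delta\ln2}{\phi}<g<\rho_i\ln2+\frac\delta2 .$$
Take $\theta_m=(h,a_m,\lambda_m,g_m)$ with $(a_m,\lambda_m,g_m)\to(\mu,\lambda,g)$. We choose $h$ below.

*The probability that Bet fails.* Let $X_1,X_2,\dots$ have law $\nu$, and let $E_1,E_2,\dots$ be exponential with mean 1, all independent. Put $U_k=\prod_{j\le k}(1+\lambda(\mu-X_j))$. Fix $\zeta$ with $(\ln2)/\phi<\zeta<g/\Delta$, and let $N=\lceil\zeta h^2\rceil$. Let $\pi_h$ be the probability that at least one of the following inequalities fails:
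$$U_N>2^{h^2},\qquad(1-\lambda(1-\mu))\min_{0\le k\le N}U_k>2^{-h},$$
$$\max_{k\le N}\Big(\mu\sum_{j\le k}E_j-\sum_{j<k}X_j\Big)<gh^2,\qquad\lambda\sum_{k\le N}E_k<2^h .$$
The strong law of large numbers gives $\pi_h\to0$ as $h\to\infty$.

Fix $h$ and let $b,m\to\infty$ with $\Lambda$ bounded. By (6), the starting time is $O(b)$. Regularity implies that, for each continuous $f$, uniformly over intervals $J\subset[1,O(b)]$,
$$\sum_{t\in J}f(x_i(t))=|J|\int f\,d\nu+o(b).$$
Regularity of arm 1 and Doob's inequality similarly give $\sum_{t\in J}\hat x_t=\mu|J|+o(b)$ uniformly, in probability.

Follow Bet through its first $N$ pulls of arm $i$, ignoring its stopping rules. Between pulls $p$ is constant. Whenever $1/p$ is of order $b$, the first estimate shows that the pair ($p$ times the waiting time, next observed reward) converges in conditional law to $(E_1,X_1)$. The second estimate shows that $u$ changes by $o(b)$ between pulls.

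By induction, the following limits hold jointly in law:

- the values of $v/b$ converge to the $U_k$;
- the $k$-th waiting time, divided by $b$, converges to $\lambda U_{k-1}E_k$;
- $\Gamma$ rises by $\mu E_k$ before the $k$-th pull and falls by $X_k$ at it.

In this induction $1/p$ remains of order $b$, because each factor of $U_k$ is bounded and at least $1-\lambda(1-\mu)>0$.

The first of the four inequalities makes Bet reach its goal within $N$ pulls. The second and third exclude the first two ways of failing. The fourth excludes the time limit, since $v<2^{h^2-h}b$ until success. All four inequalities are strict. Hence Bet fails with probability at most $\pi_h+o(1)$, uniformly for bounded $\Lambda$.

*The price of the doublings.* Let
$$\omega(s)=\sup_{s'\le s,\ n\ge0}\big(\Delta n/2-L(s'+n)+L(s')\big).$$
Since $L(t)=\Delta t+o(t)$, we have $\omega(s)=o(s)$. By Lemma 4.3(c), a call of Double$(b')$ that starts at time $s'$ ends with
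$$\alpha_n\le1+\frac2\Delta\Big(W+\frac{\omega(s')}{b'}\Big).$$
In our attempt $b'\ge2^{-h}b$. By (6) and (7), $s'/b$ has sixth moment $O((1+\Lambda)^6)$ for fixed $h$. So the expected price of the attempt is at most
$$g_mh^2+1+C_1h+C_1h^2\,\mathbf P\{\text{Bet fails}\}+o(1)(1+\Lambda)^6 .$$
Here $C_1$ depends only on $K$ and $\Delta$, and $o(1)$ refers to $b\to\infty$ with $h$ fixed.

Choose a power of two $h$ with $1+C_1h+C_1h^2\pi_h<\delta h^2/2$. Then choose $\Lambda_0$ with $C_1h^2\le\frac\delta2(1+\Lambda_0)^6$. Bound the failure probability by $\pi_h+o(1)$ when $\Lambda\le\Lambda_0$, and by 1 otherwise. □

Put $\kappa_i=\rho_i\ln2$ when proving part 3. When proving part 2, put $\kappa_i=C_2K\Delta_i^{-6}$ for a large absolute constant $C_2$.

Consider all stages of monitor $i$ with $\ell=1$ that begin before $T$. Let $\Pi_i$ be their total price, and let $Q_i$ be the sum of their values of $4^m$. Let $Z$ be the sum of $\sqrt{t_0}$ over the open phases that begin before $T$, where $t_0$ is the untruncated end of the phase.

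**Lemma 4.7** *For every $\delta>0$,*
$$\mathbf E\Pi_i\le(\kappa_i+\delta)\,\mathbf EQ_i+C\,\mathbf EZ+O(\sqrt{\ln T}).$$

**Proof.** Stages that begin before any fixed time are bounded in number and in price, so we may disregard them.

We first find, for all later stages, a parameter $\theta_m$ whose conditional expected price is at most
$$4^m(\kappa_i+\delta/2)+C(1+\Lambda)^6.\tag{9}$$
By (8), the expected sum of $(1+\text{lag})^6$ over the attempts of a stage is at most an absolute constant times $4^m+\Lambda^6$. For part 3, (9) follows from Lemma 4.6, applied with a sufficiently small $\delta$. For part 2, take $h=g=1$. By (6) and (7), each such attempt has expected price at most an absolute constant times $K\Delta^{-6}(1+\text{lag})^6$, which again gives (9).

Next consider a stage with an arbitrary $\theta\in\Theta_m$. Its calls of Bet have total price at most $(m+1)4^m$. It makes at most $2\cdot4^m$ doublings, and by (6) and (7) each has
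$$\alpha_n\le1+\frac2\Delta\,2^{2^m}\big(\Lambda+2^{4^m}W\big).$$
Its price $P$ is therefore at most $C\sqrt{H_m}\,(1+\Lambda+W)^6$. Conditionally on its start,
$$\mathbf E(P-H_m)^+\le\mathbf EP^2/H_m\le C(1+\Lambda)^{12}.\tag{10}$$

We now use a pathwise inequality from the proof of Theorem 3.1 in [2]. Suppose Exp3 has $N$ actions, collects rewards $r(k)\in[0,1]$, and forms importance-weighted estimates $\hat r_\theta(k)$. After any number of trials, for each action $\theta$,
$$\sum_kr(k)\ge(1-\gamma)\sum_k\hat r_\theta(k)-\frac{N\ln N}\gamma-\frac{(e-2)\gamma}N\sum_k\sum_{\theta'}\hat r_{\theta'}(k).$$

Whether a stage begins is decided before its parameter is drawn. Given the past, $\hat r_\theta(k)$ has the mean that the stage's reward would have under $\theta$. Take expectations and multiply by $H_m$. For each $m$, the expected sum of $\min\{P,H_m\}$ is then at most the expected sum of the bounds (9), plus 2 per stage, plus $H_m^3$.

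Let $J$ be the number of stages. Since $\sum_{m\le m(T)}H_m^3=O(\sqrt{\ln T})$, adding (10) gives
$$\mathbf E\Pi_i\le(\kappa_i+\delta/2)\,\mathbf EQ_i+C\,\mathbf E\sum_{\text{stages}}(1+\Lambda)^{12}+O(\sqrt{\ln T}).$$
The first lag of a phase is at most $Ct_0^{0.01}$. By (8), the last expectation is at most $C(\mathbf EJ+\mathbf EZ)$. Finally $CJ\le\delta Q_i/2+O(1)$, because $m(t)\to\infty$. □

**Proof of Theorem 4.1, parts 2 and 3.** We show that each alarm pays for the work it causes.

Consider an open phase that begins at time $s$. If it is still open at a power of two $t\ge C(s+1)$, and its estimates are accurate to within $t^{0.9}$, then arm 1 meets the condition for commitment. By (5), the end of the phase satisfies $\mathbf E\sqrt{t_0}\le C\sqrt{s+1}$, conditionally on its start. Every open phase except the first begins at an alarm. Hence
$$\mathbf EZ\le C+C\,\mathbf E\sum_{\text{alarms}}\sqrt\tau .$$
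The sum over runs in Lemma 4.5 is at most $CZ$.

By Lemma 4.2, a committed phase ending at $\tau$ contributes at most $\log_2(2\tau)+4^{m(\tau)}$ to $Q_i$. At most one committed phase ends without an alarm. So
$$Q_i\le(1+o(1))\log_2T+C\sum_{\text{alarms}}\sqrt\tau .$$

By Lemmas 4.2–4.4, the expected sum of $V$ over phases with $\ell=1$ is at most
$$\sum_{i\ne1}\mathbf E\Pi_i-\mathbf E\sum_{\text{alarms with }\ell=1}\tau^{0.54}.$$
For the other phases use (4). Substituting these bounds and Lemma 4.7 into Lemma 4.5, we obtain, for large $T$,
$$R(T)\le\Big(\sum_{i\ne1}(\kappa_i+\delta)+o(1)\Big)\log_2T+\mathbf E\!\!\sum_{\text{alarms with }\ell=1}\!\!\big(C\sqrt\tau-\tau^{0.54}\big)+\mathbf E\!\!\sum_{\text{phases with }\ell\ne1}\!\!\big(C\sqrt\tau-t_0^{0.99}\big).$$

The first of the two sums is bounded above by a constant. Its alarm times are distinct, and its terms are negative for large $\tau$.

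For the second sum, condition on the start of a phase with $\ell\ne1$. Solvency of monitor 1 and the linear lead give
$$-t_0^{0.99}\le\mathbf E\sum_{t_0<t\le\tau}\big(x_\ell(t)-x_1(t)\big)\le t_0+C-\frac{\Delta_\ell}2\,\mathbf E\tau .$$
Thus $\mathbf E\tau\le Ct_0$, and the phase contributes at most $C\sqrt{t_0}-t_0^{0.99}$. These terms also have a sum bounded above by a constant.

Dividing by $\ln T$ and letting $\delta\to0$ gives $\limsup_TR(T)/\ln T\le\sum_{i\neq1}\kappa_i/\ln2$. □

We do not know whether one algorithm can combine part 1 with the constant of Theorem 3.1 on irregular assignments as well.

## 5 Lower bounds on the weak regret

Call a player *consistent* if, for each regular assignment with a leader and each $\varepsilon>0$, it has $R(T)\le T^\varepsilon$ for all large $T$. The threshold may depend arbitrarily on the assignment. Both of our algorithms are consistent.

**Theorem 5.1** *Let $\nu_1,\dots,\nu_K$ be distributions on $[0,1]$ with means $\mu_1>\mu_2,\dots,\mu_K$. Draw an assignment with independent entries $x_i(t)\sim\nu_i$. For any consistent player, almost every such assignment satisfies*
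$$\liminf_{T\to\infty}\frac{R(T)}{\ln T}\ge\sum_{i\ne1}\rho(\nu_i,\mu_1).$$

The proof is in Appendix A.

Almost every such assignment is regular, with limits $\nu_i$. So the constant in Theorem 3.1 and in part 3 of Theorem 4.1 cannot be lowered for any choice of limiting distributions. Among the assignments with given limits and a unique best mean, the independently sampled ones are asymptotically the hardest.

## 6 Bounds that hold with probability 1

A player is *Hannan-consistent* if, on every assignment, $\limsup_T(\max_iG_i(T)-G_A(T))/T\le0$ with probability 1. Such players are constructed in [2]. We show that this property cannot be added to our logarithmic guarantees. The argument adapts to a single fixed assignment the trade-off found by Auer and Chiang [3].

**Theorem 6.1** *Let $K=2$. Suppose there is a finite $c\ge0$ such that a player has $\limsup_TR(T)/\ln T\le c$ on every assignment whose reward vectors are eventually $(1/2,0)$. Then the player is not Hannan-consistent.*

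**Proof.** Take any prefix of length $s$ and continue it with the vectors $(1/2,0)$. For large $T$, arm 2 is pulled at most $(2c+1)\ln T$ times in expectation. So there are arbitrarily large $t$ for which it is pulled at most $n=\lceil(2c+2)\ln10\rceil$ times in expectation during $(t,10t]$. With probability at least $1/2$, it is pulled at most $2n$ times there.

Replace the rewards of arm 2 in this interval by independent bits of mean $3/4$. With probability at least $q=4^{-2n}/2$, the player sees only zeros among them. The bits sum to at least $6t$ with probability tending to 1. Hence, for large $t$, some fixed choice of bits has sum at least $6t$ and shows the player only zeros with probability at least $q/2$. On that event the player's return at time $10t$ is at most $s+5t$, so its realized regret is at least $t/2$.

Repeat the construction from the new prefix. On the resulting assignment there are infinitely many times $T$ at which the realized regret is at least $T/20$ with probability at least $q/2$. With probability at least $q/2$, this happens infinitely often. □

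## A Proof of Theorem 5.1

We use a change of measure, as in [10]. The additional step is to construct a law under which the player sees one set of distributions while the assignment has another.

Let $\mathbf P$ be the joint law of the assignment and the player's coins. Let $N_i(T)$ count the pulls of arm $i$. Write $R(T;x)$ for the expected weak regret on the fixed assignment $x$.

**Regret and numbers of pulls.** For $0<\eta<1$, put
$$\Xi=\sup_{T\ge0}\Big[(1-\eta)\sum_{i\ne1}(\mu_1-\mu_i)N_i(T)-\big(G_1(T)-G_A(T)\big)\Big].$$
The process in brackets does not move when arm 1 is pulled. Otherwise its increment is bounded and has conditional mean at most a fixed negative number. So the exponential of a small positive multiple of this process is a supermartingale. It follows that $\Xi$ has an exponential tail and a finite mean. Conditioning on the assignment gives
$$R(T;x)\ge(1-\eta)\sum_{i\ne1}(\mu_1-\mu_i)\,\mathbf E[N_i(T)\mid x]-\mathbf E[\Xi\mid x].\tag{11}$$

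By consistency, $\mathbf E[N_i(T)\mid x]=O(\sqrt T)$ for $i\neq1$ and almost every $x$. Markov's inequality and the Borel–Cantelli lemma, applied along powers of two, give $N_i(T)=o(T)$ almost surely.

By (11) and Fatou's lemma, it now suffices to prove that
$$\liminf_{T\to\infty}N_i(T)/\ln T\ge1/D(\nu_i,\mu_1)\qquad\mathbf P\text{-almost surely}\tag{12}$$
for each $i\ne1$, and then to let $\eta\to0$. We may assume that $D(\nu_i,\mu_1)$ is finite.

**Two further laws.** Fix $\nu'$ with mean greater than $\mu_1$ and $\mathrm{KL}(\nu_i\|\nu')<\infty$. Let $\mathbf P'$ be the law obtained from $\mathbf P$ by replacing $\nu_i$ with $\nu'$.

Under a third law $\mathbf Q$, the rewards of round $t$ are drawn after the player has chosen $i_t$. The entry $x_i(t)$ has law $\nu_i$ if $i_t=i$, and law $\nu'$ otherwise. All other entries are drawn as under $\mathbf P$.

The player's actions and observations have the same law under $\mathbf Q$ as under $\mathbf P$. In particular, $N_i(T)=o(T)$ almost surely. So, $\mathbf Q$-almost surely, arm $i$ has limiting distribution $\nu'$, and the assignment is regular with leader $i$.

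Fix $0<\varepsilon<1/2$. Consistency holds for *every* such assignment, so $\mathbf Q$-almost surely $R(T;x)\le T^\varepsilon$ for all large $T$.

On the player's coins and the first $T$ reward vectors, the density of $\mathbf Q$ with respect to $\mathbf P'$ is $e^{S_T}$, where
$$S_T=\sum_{t\le T:\ i_t=i}\ln\frac{d\nu_i}{d\nu'}(x_i(t)).$$

**The change of measure.** Let
$$B_T=\big\{N_i(T)\le T/2,\quad R(T;x)\le T^\varepsilon,\quad S_T\le(1-2\varepsilon)\ln T\big\}.$$
Under $\mathbf P'$, arm $i$ has the unique best mean. Apply the analogue of (11) for $\mathbf P'$, with $\eta=1/2$, and integrate it over the assignments with $R(T;x)\le T^\varepsilon$. This gives $cT\,\mathbf P'(B_T)\le T^\varepsilon+C$. Consequently,
$$\mathbf Q(B_T)\le T^{1-2\varepsilon}\,\mathbf P'(B_T)\le CT^{-\varepsilon}.$$

By the Borel–Cantelli lemma, $\mathbf Q$-almost surely only finitely many of the events $B_{2^r}$ occur. The first two conditions in $B_T$ hold for all large $T$. Therefore $S_T>(1-2\varepsilon)\ln T$ at all large powers of two.

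This forces $N_i(T)\to\infty$. The strong law of large numbers then gives $S_T/N_i(T)\to\mathrm{KL}(\nu_i\|\nu')$. Since $N_i$ is nondecreasing,
$$\liminf_{T\to\infty}\frac{N_i(T)}{\ln T}\ge\frac{1-2\varepsilon}{\mathrm{KL}(\nu_i\|\nu')}\qquad\mathbf Q\text{-almost surely}.$$
This event depends only on the player's actions, so it also has probability 1 under $\mathbf P$. Let $\varepsilon\to0$ and $\mathrm{KL}(\nu_i\|\nu')\to D(\nu_i,\mu_1)$ along sequences. This proves (12) and the theorem. □
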